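\documentclass[11pt, letterpaper, oneside, reqno]{amsart}
\usepackage{amssymb, amsthm, amsmath, enumitem}
\usepackage{algorithm, algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, linkcolor=red, citecolor=blue]{hyperref}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\opt}{^\star}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Let}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\thr}{\mathrm{thr}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X_\rho}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Globally Certified Selective Ambulance Dispatch]{Globally Certified Selective Ambulance Dispatch Under Burg Travel-Time Uncertainty}
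\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A second ambulance is worth sending only if it could arrive markedly earlier than the first. The IDEAL policy of Lin, Long, and Nguyen makes this test precise through an optimistic time gap over a Burg-divergence scenario set. Their optimality theorem needs the exact gap, but their algorithm is only guaranteed to approach critical points, and it can miss almost all of the gap. We give a deterministic policy that is globally optimal up to an $\eps$-fraction of the worst-case primary travel time. On a network with $|\cE|$ edges and uncertainty radius $\rho$, it uses at most $\eps^{-1}(4|\cE|)^{16\rho/\eps^2}$ shortest-path computations, whatever the embedding dimension. The exponent drops to $O_\rho(1/\eps)$ when the dispatch threshold exceeds the nominal gap by a fixed fraction of that travel time. The main tool is a dimension-free multiplicative cover of the scenario set. Both exponents are unconditionally optimal in order among methods that access the network by solving shortest-path problems in admissible scenarios. For unrestricted algorithms, neither power of $1/\eps$ can be lowered under the satisfiability hypothesis, and approximating the gap within any constant factor is NP-hard.
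\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When a cardiac arrest is reported, a dispatcher can hedge against congestion by sending two ambulances along different routes. The hedge takes a vehicle away from the next emergency, so it should be reserved for calls in which the second route has a real chance of saving time.

Lin, Long, and Nguyen~\cite{LLN} formalize this choice in their IDEAL framework. Each road segment has a learned embedding in $\R^d$, and travel-time scenarios arise from perturbing a common metric within a Burg-divergence ball. The \emph{optimistic time gap} $\delta$ is the most that any route can gain on the primary route in any scenario. Their Theorem~1 shows that comparing $\delta$ with a threshold, and routing the second vehicle according to a maximizing scenario, maximizes the dispatch surplus.

That theorem presupposes a global solution of a nonconvex problem. The implementation in~\cite[Theorems~3--4]{LLN} is a difference-of-convex algorithm (DCA), which returns a lower bound on $\delta$ and whose accumulation points are critical. The optimality guarantee therefore does not extend to the computed decision. We prove a global guarantee for a decision that is computed in polynomial time at every fixed radius and accuracy, and we determine how the cost must grow with the accuracy.

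\subsection{Motivating Examples}\label{sec:examples}
Three difficulties shape our approach. The notation is recalled in Section~\ref{sec:gap}.

\textbf{Issue 1: A Local Optimum Can Reverse the Decision.}
Take $d=2$, radius $\rho=1$, threshold $1/2$, and $\nu\in(0,1/8)$. There are three one-edge routes. The primary route has embedding $(1,0)$, and the alternatives have embeddings $(\sqrt{1-\nu},0)$ and $(0,2)$. Under a metric $X$, their travel times are $X_{11}$, $(1-\nu)X_{11}$, and $4X_{22}$.

Starting from the identity, \cite[Algorithm~2]{LLN} selects the second route and moves to $\Diag(M,1)$, where $M\in(3,4)$ solves $M-\log M-1=1$. The second route remains the unique shortest one, so the algorithm stops at this strict local optimum without a restart. It reports $\nu M<1/2$ and sends one ambulance. However, $\Diag(2,1/4)$ has divergence $1/4+\log2<1$, and under this metric the third route gains one full unit. Thus $\delta\ge1$, the exact policy sends two ambulances, and the reported share of the gap tends to zero with $\nu$.

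\textbf{Issue 2: A Lower Bound Cannot Justify Holding Back.}
A feasible scenario with a large gap proves that the exact policy sends a second ambulance. One with a small gap proves nothing. A decision to keep the vehicle needs an upper bound on $\delta$.

\textbf{Issue 3: Exhaustive Search Is Exponential.}
The number of routes can be exponential in the size of the network, and a uniform grid on the metrics has size exponential in $d^2$.

\subsection{Global Search for Selective Dual Dispatch}\label{sec:overview}
We search a tree of feasible metrics rooted at the identity. Each branch makes one edge slightly faster or slower through a rank-one update, and then returns to the Burg ball. A shallow tree turns out to reproduce every scenario on all edges at once.

\noindent\textbf{Contributions and technical innovations.}
\begin{enumerate}[leftmargin=7mm]
\item \textit{A global guarantee for the computed policy.}
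Theorem~\ref{thm:main} gives an additive approximation scheme for the surplus problem of~\cite[Theorem~1]{LLN}, with certificates for both dispatch decisions. It holds for all networks and embeddings. It rests on a multiplicative cover of the scenario set whose size does not depend on $d$ (Theorem~\ref{thm:cover}).

\item \textit{A smaller exponent away from the nominal gap.}
We combine an error bound at the optimistic scenario with decreasing step sizes. The required depth falls from order $1/\eps^2$ to order $1/(\eps\mu)$, where $\mu$ is the normalized margin between the threshold and the nominal gap (Theorem~\ref{thm:fast}).

\item \textit{Matching lower bounds.}
No adaptive or randomized search over scenarios has an exponent of smaller order (Theorem~\ref{thm:query}). This includes DCA with any restart rule based on the embeddings and the routes found so far. Theorem~\ref{thm:hard} gives conditional lower bounds for unrestricted algorithms.
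\end{enumerate}

Our results concern the dispatch stage, and we take the trained embeddings and the radius as given. The bounds are worst-case statements. We report no experiments and do not claim that the full tree can be searched in real time.

\subsection{Related Work}\label{sec:related}
The optimistic gap is the maximum regret of the primary route. Chassein and Goerigk~\cite{CG} show that evaluating this regret is NP-hard under ellipsoidal uncertainty and give exact integer-programming methods. Approximation schemes for low-rank nonconvex objectives, such as~\cite{GR}, require a fixed rank, which here means a fixed $d$. Refinements of DCA reach directional stationary points~\cite{PRA,FY}, but the local optimum in Issue~1 is already such a point. We know of no earlier dimension-free global guarantee for the Burg gap.

Enumerating sparse witnesses is an established route to additive approximation. Examples include core-sets~\cite{BC} and Barman's use of the approximate Carath\'eodory theorem for bilinear programs~\cite{Barman}, which is the closest general method. It controls an absolute error in a fixed norm, whereas our cover controls the relative error of every edge.

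Several of our ingredients are borrowed. Rank-one Burg updates and their divergence analysis come from metric and kernel learning~\cite{ITML,KSD}, and the projection inequality is Bregman's~\cite{Bregman}. Bounding the number of corrections by the divergence to an unknown target is the argument behind private multiplicative weights~\cite{HR}. Halving step sizes under a growth condition is familiar from convex optimization~\cite{HK}. Our projection has the closed form found in~\cite[Theorem~3]{LLN}. We combine these tools to obtain the cover and the global dispatch guarantee.

Norm maximization over polytopes is known to resist constant-factor approximation~\cite{Brieden}, and our hardness proofs encode a problem of this kind in the Burg gap. The exponential time hypothesis was refuted in 2026; see~\cite{SH26}. Our conditional running-time bounds use only the weaker satisfiability hypothesis~\cite{SH90,SH26}.

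\section{A Certified Framework for Dual Dispatch}\label{sec:framework}
Section~\ref{sec:gap} recalls the model of~\cite{LLN}, and Section~\ref{sec:policy} states the policy and its guarantee. The call-time context is fixed and omitted from the notation.

\subsection{Optimistic Time Gap and Dispatch Surplus}\label{sec:gap}
Let $\mathcal G=(\mathcal V,\cE)$ be a directed graph. Let $\mathcal Z\subseteq\{0,1\}^{\cE}$ contain the incidence vectors of the routes from a depot to the incident, and let $z_1\in\mathcal Z$ be the primary route. Edge $e$ has an embedding $\phi_e\in\R^d$. Its travel time under a metric $X\succ0$ is $c(X)[e]\Let\phi_e^\top X\phi_e$. Thus
\[
c(X)^\top z=\inner{G(z)}{X},\qquad G(z)\Let\sum_{e\in\cE}z[e]\,\phi_e\phi_e^\top,
\]
with the Frobenius inner product. Put $\kappa(x)\Let x-\log x-1$. The Burg divergence
\[
D(X,X')\Let\Tr(XX'^{-1})-\log\det(XX'^{-1})-d
\]
is the sum of $\kappa$ over the eigenvalues of $XX'^{-1}$, and hence is nonnegative. For $\rho>0$, define
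\[
\cX\Let\{X\succ0:D(X,I)\le\rho\},\qquad \mathcal C\Let\{c(X):X\in\cX\}.
\]
Let $m<1<M$ be the two solutions of $\kappa(x)=\rho$. The set $\cX$ is convex and compact, and its elements satisfy $mI\preceq X\preceq MI$. We also use
\[
\Lambda\Let\frac Mm\Bigl(1+\frac1m\Bigr)\ge2,
\]
which depends only on $\rho$, increases with $\rho$, and tends to $2$ as $\rho\downarrow0$.

The gap under $X$, the optimistic gap, and the nominal gap are
\[
F(X)\Let c(X)^\top z_1-\min_{z\in\mathcal Z}c(X)^\top z,\qquad
\delta\Let\max_{X\in\cX}F(X),\qquad \delta_0\Let F(I).
\]
We measure errors against the worst-case primary travel time $U\Let\max_{c\in\mathcal C}c^\top z_1$, which is at most $M$ times the nominal primary travel time. Since $0\le\delta_0\le\delta\le U$, we assume $U>0$.

Write $\Delta(z)\Let\max_{c\in\mathcal C}c^\top(z_1-z)$. For a threshold $\thr\ge0$, the surplus problem is
\begin{equation}\label{eq:P}\tag{$\mathcal P_{\thr}$}
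\max_{\tau\in\{0,1\},\,z\in\mathcal Z}\ \tau\bigl(\Delta(z)-\thr\bigr).
\end{equation}
Exchanging maxima gives $\max_z\Delta(z)=\delta$. The optimal value is therefore $\max\{0,\delta-\thr\}$, and the exact policy sets $\tau=1$ precisely when $\delta>\thr$~\cite[Theorem~1]{LLN}.

We call $(\tau,z)$ \emph{$\eps$-optimal} if its objective value is within $\eps U$ of the optimum. An instance has \emph{margin} $\mu\in(0,1]$ if $\thr\ge\delta_0+\mu U$. By convention, every instance has margin $0$. A margin can be determined in advance, since $\delta_0$ requires one shortest path and $U$ requires one linear optimization over $\cX$.

\subsection{Certified Policy: Algorithmic Form and Global Optimality}\label{sec:policy}
The policy calls the tree search of Section~\ref{sec:search}.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\underline{\textbf{Certified policy, algorithmic form}}

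\textbf{Inputs:} an instance with margin $\mu\in[0,1]$ and an accuracy $\eps\in(0,1/2]$.
\begin{enumerate}[leftmargin=7mm]
\item \textbf{Depth selection.} With the convention $1/0=+\infty$, set
\begin{equation}\label{eq:depth}
k\Let\Bigl\lfloor\min\Bigl\{\frac{16\rho}{\eps^2},\ \frac{64\Lambda\rho}{\eps\mu}\Bigr\}\Bigr\rfloor.
\end{equation}
\item \textbf{Search.} Run Algorithm~\ref{alg:tree} with $\eta=\eps/2$ and depth $k$ to obtain $\widehat\delta$ and $z_2$.
\item \textbf{Decision.} Set $\tau=1$ if $\widehat\delta>\thr$, and $\tau=0$ otherwise.
\end{enumerate}
\textbf{Outputs:} the pair $(\tau,z_2)$ and the estimate $\widehat\delta$.
\end{minipage}}
\medskip

\begin{theorem}[Global optimality of the computed policy]\label{thm:main}
For every network, every dimension $d$, and every $\rho>0$, the certified policy makes at most $\eps^{-1}(4|\cE|)^k$ shortest-path computations and has the following properties.
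\begin{enumerate}[leftmargin=7mm]
\item We have $\widehat\delta\le\Delta(z_2)\le\delta\le\max\{\thr,\widehat\delta+\eps U\}$. If $\mu=0$, then $\delta\le\widehat\delta+\eps U$.
\item The pair $(\tau,z_2)$ is $\eps$-optimal for~\eqref{eq:P}.
\item The decision $\tau$ equals that of the exact policy unless $\thr<\delta\le\thr+\eps U$.
\end{enumerate}
\end{theorem}

By Item~1, the inequality $\widehat\delta>\thr$ certifies a second dispatch, and $\widehat\delta+\eps U\le\thr$ certifies a single dispatch. One of them holds whenever $\eps U<|\delta-\thr|$. Repeatedly halving $\eps$ thus yields the exact decision, with a certificate, on every instance with $\delta\ne\thr$.

\section{A Dimension-Free Cover of the Scenario Set}\label{sec:cover}
We first define an elementary change of metric. We then show that few such changes are needed to imitate any scenario.

\subsection{Rank-One Moves}
Fix $\eta\in(0,1/4]$ and the projection tolerance $\xi\Let\min\{1/2,\eta^2/(16\rho)\}$.

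\begin{definition}[Move]\label{def:move}
Let $X\in\cX$, let $e$ be an edge with $\phi_e\neq0$, and let $\eta\le|s|\le1/4$. Put
\[
Y\Let X^{-1}+s\,\frac{\phi_e\phi_e^\top}{c(X)[e]},\qquad
Y_t\Let(1-t)I+tY,\qquad
\bar t\Let\max\{t\in[0,1]:D(Y_t^{-1},I)\le\rho\}.
\]
The move with edge $e$ and step $s$ replaces $X$ by $Y_t^{-1}$, where $t\in[(1-\xi)\bar t,\bar t\,]$ is chosen by any fixed rule.
\end{definition}

Passing from $X$ to $Y^{-1}$ divides the travel time of $e$ by $1+s$. The scalar $t$ then restores feasibility, and it need not be computed exactly.

\begin{lemma}[Approaching a target metric]\label{lem:track}
Every move is well defined and ends in $\cX$. Let $X,X\opt\in\cX$ and $\sigma\in[\eta,1/4]$. Some sequence of at most $4D(X\opt,X)/\sigma^2$ moves with steps $\pm\sigma$ leads from $X$ to a metric $X'$ with
\begin{equation}\label{eq:close}
\bigl|c(X')[e]-c(X\opt)[e]\bigr|\le\sigma\,c(X\opt)[e]\qquad\forall e\in\cE.
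\end{equation}
\end{lemma}

\subsection{Covering Guarantee}
The sequence in Lemma~\ref{lem:track} depends on the target. However, each move has at most $2|\cE|$ choices, so all short sequences can be listed.

\begin{theorem}[Multiplicative cover]\label{thm:cover}
Let $\mathcal N\subseteq\mathcal C$ consist of the scenarios reached from $I$ by at most $4\rho/\eta^2$ moves with steps $\pm\eta$. Then $|\mathcal N|\le2(2|\cE|)^{4\rho/\eta^2}$. For every $c\opt\in\mathcal C$, some $c\in\mathcal N$ satisfies
\[
(1-\eta)c\opt\le c\le(1+\eta)c\opt\qquad\text{componentwise.}
\]
\end{theorem}

The cover depends only on the embeddings, $\rho$, and $\eta$. For a given context, one cover therefore serves all depots, incident locations, and primary routes.

\section{Optimistic Time Gap Computation by Tree Search}\label{sec:search}
The cover treats all scenarios alike, but dispatch only requires reaching an optimistic one. Near that scenario, the curvature of the Burg ball allows a shorter sequence that begins with large steps.

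\subsection{Search Algorithm}
Let $J$ be the largest integer with $2^J\eta\le1/4$. Set $\sigma_j\Let2^j\eta$ for $j=0,\dots,J$.

\begin{algorithm}[ht]
\caption{Tree search for the optimistic time gap}\label{alg:tree}
\begin{algorithmic}[1]
\Require Embeddings, primary route $z_1$, radius $\rho$, resolution $\eta\in(0,1/4]$, depth $k$.
\For{each sequence of at most $k$ moves whose step magnitudes are nonincreasing and belong to $\{\sigma_0,\dots,\sigma_J\}$, including the empty sequence}
\State Let $X$ be the metric reached from $I$ by this sequence.
\State Find a shortest route under $c(X)$ and evaluate $F(X)$.
\EndFor
\State Return the largest value $\widehat\delta$ found and the corresponding shortest route $z_2$.
\end{algorithmic}
\end{algorithm}

The sequences form a tree, in which each node is obtained from its parent by one move.

\begin{proposition}[Computational complexity]\label{prop:cost}
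The tree has at most $(2\eta)^{-1}(4|\cE|)^k$ nodes. For fixed $\rho$, each node takes
\[
O\bigl(|\cE|d^2+|\mathcal V|\log|\mathcal V|+d^3+d\log(d/\eta)\bigr)
\]
real operations, counting an eigendecomposition as $O(d^3)$. For fixed rational $\rho$ and rational input of length $L$, the certified policy can be implemented with $L^{O(k+1)}$ bit operations.
\end{proposition}

\subsection{Convergence Analysis}
Let $X\opt$ maximize $F$ over $\cX$, and let $z\opt$ be a shortest route under $X\opt$. Define
\[
B\Let G(z_1)-G(z\opt),\qquad \ell(X)\Let\inner{B}{X\opt-X}.
\]
We have $F(X)\ge\inner BX$ for all $X$, with equality at $X\opt$. Also $c(X\opt)^\top z\opt\le c(X\opt)^\top z_1\le U$. Hence every $X'$ satisfying~\eqref{eq:close} obeys
\begin{equation}\label{eq:loss}
\delta-F(X')\le\ell(X')\le\sigma\,c(X\opt)^\top(z_1+z\opt)\le2\sigma U.
\end{equation}
The next lemma converts a small value of $\ell$ into a small divergence.

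\begin{lemma}[Error bound]\label{lem:error}
If $\delta>\delta_0$, then $D(X\opt,X)\le\Lambda\rho\,\ell(X)/(\delta-\delta_0)$ for all $X\in\cX$.
\end{lemma}

A coarse phase thus reduces the divergence that the next, finer phase has to remove.

\begin{theorem}[Depth with decreasing steps]\label{thm:fast}
Suppose that $\delta-\delta_0\ge\mu U$ for some $\mu\in(0,1]$. If $k\ge\lfloor32\Lambda\rho/(\eta\mu)\rfloor$, then Algorithm~\ref{alg:tree} returns $\widehat\delta\ge\delta-2\eta U$.
\end{theorem}

\begin{remark}[Scope]
The search uses the network only to minimize nonnegative linear costs over $\mathcal Z$. Theorem~\ref{thm:main} therefore holds for any number of depots, and for any family $\mathcal Z\subseteq\{0,1\}^{\cE}$ with such an oracle. Adding the output of DCA to the candidate metrics preserves all guarantees and makes the estimate at least as large as that of~\cite{LLN}.
\end{remark}

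\section{Limits of Optimistic Time Gap Computation}\label{sec:limits}
Define
\[
K\Let\frac{\rho}{\eps\max\{\eps,\mu\}}.
\]
The depth~\eqref{eq:depth} is at most $16K$ when $\mu\le\eps$, and at most $64\Lambda K$ in general. This section shows that $K$ is the right exponent. The hard instances use constructed embeddings of growing dimension.

\subsection{An Unconditional Bound for Scenario Search}
A \emph{scenario-search algorithm} knows the edge set, the embeddings, $z_1$, $\rho$, and $\thr$. It learns about $\mathcal Z$ only by submitting a scenario $c\in\mathcal C$ and receiving a shortest route, with ties broken by a fixed order on edge sets. It may be adaptive and randomized, and its other computations are free. Both Algorithm~\ref{alg:tree} and~\cite[Algorithm~2]{LLN} are of this type.

\begin{theorem}[Query lower bound]\label{thm:query}
Fix $\rho>0$, $\eps>0$, and $\mu\ge0$ with $\max\{\eps,\mu\}\le\min\{1,\sqrt\rho\}/100$. Suppose that a scenario-search algorithm returns an $\eps$-optimal pair with probability at least $2/3$ on every instance with radius $\rho$ and margin $\mu$. Then its worst-case number of queries is $\Omega(|\cE|^{K/2500})$ along a family of acyclic networks of unbounded size. The implied constant depends only on $\rho$, $\eps$, and $\mu$.
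\end{theorem}

In this parameter range, the query complexity is therefore $|\cE|^{\Theta(K)}$. The constants in the exponent are absolute if $\mu\le\eps$ or $\rho\le1$.

\subsection{Bounds for Unrestricted Algorithms}
For algorithms that can inspect the graph, we use the following form of the satisfiability hypothesis~\cite{SH90,SH26}.

\begin{assumption}[Satisfiability hypothesis]\label{ass:SH}
For every $\zeta\in(0,1)$, no deterministic algorithm decides 3SAT on formulas with $n$ clauses in time $2^{O(n^{1-\zeta})}$.
\end{assumption}

\begin{theorem}[Computational hardness]\label{thm:hard}
Fix a rational $\rho>0$. The following statements hold even for planar acyclic networks with integer embeddings and $\delta_0=0$.
\begin{enumerate}[leftmargin=7mm]
\item Approximating $\delta$ within any constant factor is NP-hard.
\item Under Assumption~\ref{ass:SH}, there is $\mu_0>0$ with the following property. For every $\zeta\in(0,1)$, no deterministic algorithm that receives $\eps$ as input finds an $\eps$-optimal pair in time $L^{O(\eps^{-2+\zeta})}$ on all instances, or in time $L^{O(\eps^{-1+\zeta})}$ on all instances with margin $\mu_0$.
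\end{enumerate}
\end{theorem}

Item~1 explains why the error in Theorem~\ref{thm:main} is additive. Item~2 matches both powers of $1/\eps$ in~\eqref{eq:depth}.

\section{Conclusions}
We have extended the optimality guarantee for selective dual dispatch from an exact nonconvex optimum to a decision computed by an approximation scheme. The scheme searches a tree of rank-one metric changes whose depth is independent of the network and of the embedding dimension. It certifies both sending and withholding the second ambulance. For bounded radii, its exponent $\rho/(\eps\max\{\eps,\mu\})$ is optimal in order among scenario-search methods. Whether trained road embeddings allow enough pruning for real-time use remains an empirical question.

\begin{thebibliography}{99}

\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, \emph{Proof verification and the hardness of approximation problems}, J. ACM, 45 (1998).

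\bibitem{BC} M.~B\u{a}doiu and K.~L. Clarkson, \emph{Smaller core-sets for balls}, in Proc. SODA, 2003.

\bibitem{Barman} S.~Barman, \emph{Approximating Nash equilibria and dense subgraphs via an approximate version of Carath\'eodory's theorem}, SIAM J. Comput., 47 (2018).

\bibitem{Bregman} L.~M. Bregman, \emph{The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming}, USSR Comput. Math. Math. Phys., 7 (1967).

\bibitem{Brieden} A.~Brieden, \emph{Geometric optimization problems likely not contained in APX}, Discrete Comput. Geom., 28 (2002).

\bibitem{CG} A.~Chassein and M.~Goerigk, \emph{Min-max regret problems with ellipsoidal uncertainty sets}, arXiv:1606.01180, 2016.

\bibitem{ITML} J.~V. Davis, B.~Kulis, P.~Jain, S.~Sra, and I.~S. Dhillon, \emph{Information-theoretic metric learning}, in Proc. ICML, 2007.

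\bibitem{Dinur} I.~Dinur, \emph{The PCP theorem by gap amplification}, J. ACM, 54 (2007).

\bibitem{Feige} U.~Feige, \emph{A threshold of $\ln n$ for approximating set cover}, J. ACM, 45 (1998).

\bibitem{FY} Z.~Feng and Y.~Yuan, \emph{A perturbed DCA for computing d-stationary points of nonsmooth DC programs}, arXiv:2601.02084, 2026.

\bibitem{GR} V.~Goyal and R.~Ravi, \emph{An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set}, Oper. Res. Lett., 41 (2013).

\bibitem{HR} M.~Hardt and G.~N. Rothblum, \emph{A multiplicative weights mechanism for privacy-preserving data analysis}, in Proc. FOCS, 2010.

\bibitem{HK} E.~Hazan and S.~Kale, \emph{Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization}, J. Mach. Learn. Res., 15 (2014).

\bibitem{KSD} B.~Kulis, M.~A. Sustik, and I.~S. Dhillon, \emph{Low-rank kernel learning with Bregman matrix divergences}, J. Mach. Learn. Res., 10 (2009).

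\bibitem{LLN} Z.~Lin, D.~Z. Long, and V.~A. Nguyen, \emph{Selective ambulance dispatch under contextual travel-time uncertainty}, arXiv:2605.23378, 2026.

\bibitem{SH26} MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch, \emph{ETH is dead, long live SH}, arXiv:2611.02650, 2026.

\bibitem{PRA} J.-S. Pang, M.~Razaviyayn, and A.~Alvarado, \emph{Computing B-stationary points of nonsmooth DC programs}, Math. Oper. Res., 42 (2017).

\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis, \emph{Optimization, approximation, and complexity classes}, J. Comput. System Sci., 43 (1991).

\bibitem{Raz} R.~Raz, \emph{A parallel repetition theorem}, SIAM J. Comput., 27 (1998).

\bibitem{SH90} R.~E. Stearns and H.~B. Hunt~III, \emph{Power indices and easier hard problems}, Math. Systems Theory, 23 (1990).

\end{thebibliography}

\appendix

\section{Technical Proofs for Section~\ref{sec:framework}}
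This proof uses the results of Sections~\ref{sec:cover} and~\ref{sec:search}, which are established independently in the next two appendices.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The count of shortest-path computations is Proposition~\ref{prop:cost} with $\eta=\eps/2$. The returned value is $\widehat\delta=c(X)^\top(z_1-z_2)$ for some $X\in\cX$, so $\widehat\delta\le\Delta(z_2)\le\delta$.

Suppose that the first term attains the minimum in~\eqref{eq:depth}, as it does when $\mu=0$. Then $k=\lfloor4\rho/\eta^2\rfloor$, and the tree contains the cover of Theorem~\ref{thm:cover}. Inequality~\eqref{eq:loss} with $\sigma=\eta$ gives $\delta\le\widehat\delta+\eps U$.

Otherwise, $\mu>0$ and $k=\lfloor32\Lambda\rho/(\eta\mu)\rfloor$. If $\delta>\thr$, the margin condition gives $\delta-\delta_0\ge\mu U$, and Theorem~\ref{thm:fast} again yields $\delta\le\widehat\delta+\eps U$. This proves Item~1.

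If $\delta\le\thr$, then $\tau=0$, which is optimal and is the exact decision. Now let $\delta>\thr$, so that $\widehat\delta\ge\delta-\eps U$. If $\tau=1$, the decision is exact and the surplus is $\Delta(z_2)-\thr\ge\delta-\thr-\eps U$. If $\tau=0$, then $\widehat\delta\le\thr$, so the optimal surplus $\delta-\thr$ is at most $\eps U$. Items~2 and~3 follow.
\end{proof}

\section{Technical Proofs for Section~\ref{sec:cover}}\label{app:cover}
For $s>-1$, define
\[
\psi(s)\Let\kappa\Bigl(\frac1{1+s}\Bigr)=\log(1+s)-\frac s{1+s}=\int_0^s\frac{u}{(1+u)^2}\,\mathrm du.
\]
This function decreases on $(-1,0]$ and increases on $[0,\infty)$. Bounding the denominator in the integral gives
\begin{equation}\label{eq:psi}
\frac{s^2}{2\max\{1,1+s\}^2}\le\psi(s)\le\frac{s^2}{2\min\{1,1+s\}^2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
\emph{Feasibility.} By the Cauchy--Schwarz inequality, $\phi_e\phi_e^\top\preceq c(X)[e]\,X^{-1}$. Therefore
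\begin{equation}\label{eq:Y}
\frac{3}{4M}I\preceq\frac34X^{-1}\preceq Y\preceq\frac54X^{-1}\preceq\frac5{4m}I.
\end{equation}
In particular, $Y_t\succ0$ for $t\in[0,1]$. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $Y-I$, then
\begin{equation}\label{eq:g}
g(t)\Let D(Y_t^{-1},I)=\sum_{i=1}^d\psi(t\lambda_i)
\end{equation}
is continuous and nondecreasing, with $g(0)=0$. Thus $\bar t>0$, and $Y_t^{-1}\in\cX$ for all $t\in[0,\bar t\,]$.

\emph{Effect of the projection.} The function $p(t)\Let D(X\opt,Y_t^{-1})$ is convex and nonnegative, with
\[
p(0)\le\rho,\qquad p'(t)=\inner{Y-I}{X\opt-Y_t^{-1}}.
\]
We claim that $p(\bar t)\le p(1)$. This is trivial if $\bar t=1$. Otherwise $g(\bar t)=\rho$. The gradient of the convex function $D(\cdot,I)$ at $Y_{\bar t}^{-1}$ is $I-Y_{\bar t}=-\bar t(Y-I)$, so
\[
0\ge D(X\opt,I)-g(\bar t)\ge-\bar t\,\inner{Y-I}{X\opt-Y_{\bar t}^{-1}}=-\bar t\,p'(\bar t).
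\]
Hence $p'(\bar t)\ge0$, and convexity proves the claim. For $t=\alpha\bar t$ with $\alpha\in[1-\xi,1]$, it follows that
\begin{equation}\label{eq:proj}
p(t)\le\alpha p(\bar t)+(1-\alpha)p(0)\le p(1)+\xi\rho\le p(1)+\eta^2/16.
\end{equation}

\emph{Effect of the rank-one update.} Suppose that the current metric $X$ violates~\eqref{eq:close} at an edge $e$. Then $\phi_e\ne0$, and we put $r\Let c(X\opt)[e]/c(X)[e]$. Since $\det Y=(1+s)/\det X$,
\[
p(1)=D(X\opt,Y^{-1})=D(X\opt,X)+sr-\log(1+s).
\]
The violation means that $r<1/(1+\sigma)$ or $r>1/(1-\sigma)$. Choose $s=\sigma$ in the first case and $s=-\sigma$ in the second. In both cases $sr<s/(1+s)$. By~\eqref{eq:psi} and $\sigma\le1/4$,
\[
p(1)\le D(X\opt,X)-\psi(s)\le D(X\opt,X)-\tfrac8{25}\sigma^2.
\]
Combining this with~\eqref{eq:proj}, the move lowers $D(X\opt,\cdot)$ by at least $(\frac8{25}-\frac1{16})\sigma^2\ge\sigma^2/4$. The divergence is nonnegative, so after at most $4D(X\opt,X)/\sigma^2$ such moves no violated edge remains.
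\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Write $c\opt=c(X\opt)$ with $D(X\opt,I)\le\rho$, and apply Lemma~\ref{lem:track} with $X=I$ and $\sigma=\eta$. There are at most $(2|\cE|)^l$ sequences of length $l$. Summing over $l\le4\rho/\eta^2$ gives the size bound.
\end{proof}

\section{Technical Proofs for Section~\ref{sec:search}}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
There are $\binom{l+J}{J}\le2^{l+J}$ nonincreasing sequences of $l$ magnitudes. Since $2^J\le1/(4\eta)$, the number of nodes is at most
\[
\sum_{l=0}^k2^{l+J}(2|\cE|)^l\le2^{J+1}(4|\cE|)^k\le\frac{(4|\cE|)^k}{2\eta}.
\]

Fix $\rho$. By~\eqref{eq:psi}--\eqref{eq:g} and the identity $s\psi'(s)=s^2/(1+s)^2$, there are $C,a>0$, depending only on $\rho$, such that
\begin{equation}\label{eq:growth}
g(t)\le Cdt^2,\qquad tg'(t)\ge a\,g(t)\qquad\forall t\in[0,1].
\end{equation}
The first inequality gives $\bar t=\Omega(d^{-1/2})$. Once the eigenvalues of $Y$ are known, bisection finds an admissible $t$ with $O(\log(d/\eta))$ evaluations of $g$, each of cost $O(d)$. The matrix operations cost $O(d^3)$. Computing the travel times and running Dijkstra's algorithm costs $O(|\cE|d^2+|\mathcal V|\log|\mathcal V|)$.

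For the bit complexity, replace $\Lambda$ in~\eqref{eq:depth} by a fixed rational upper bound. The depth remains $O(k+1)$, and a deeper tree retains the error guarantees. The second inequality in~\eqref{eq:growth} implies $g(\alpha t)\le\alpha^ag(t)$ for $\alpha\in(0,1]$. Take $\alpha=1-\xi/2$. For $j=0,1,\dots$, compute a rational upper estimate of $g(\alpha^j)$ with error at most $\rho(1-\alpha^a)$. Accept $t=\alpha^j$ for the first $j$ whose estimate is at most $\rho$.

An accepted value is at most $\bar t$. If $j_0$ is the first index with $\alpha^{j_0}\le\bar t$, then $\alpha^{j_0}\ge\alpha\bar t$, and the index $j_0+1$ passes the test. The accepted value is therefore at least $\alpha^2\bar t\ge(1-\xi)\bar t$. There are $O(\xi^{-1}\log(d+1))$ tests. Each needs only rational linear algebra and one approximate logarithm.

All metrics in the tree are thus rational. One move multiplies their encoding length by at most a polynomial in $L$ and $1/\eps$. Moreover, the chosen $t$ has encoding length polynomial in $\log(d+1)$, $L$, and $1/\eps$, independently of the current metric, so the dependence on $1/\eps$ enters only additively. Encoding lengths at depth $O(k+1)$ are consequently at most $L^{O(k+1)}\eps^{-O(1)}$. Since $1/\eps=O(k+1)$ for fixed $\rho$, the total time is $L^{O(k+1)}$.
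\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
We have $\inner{B}{X\opt}=\delta>0$, so $B\ne0$. Since $\inner BX\le F(X)\le\delta$ on $\cX$, the metric $X\opt$ maximizes $\inner B\cdot$ there. The identity matrix is strictly feasible. As in~\cite[Theorem~3]{LLN}, the Karush--Kuhn--Tucker conditions give
\[
B=\gamma\bigl(I-(X\opt)^{-1}\bigr),\qquad\gamma>0,\qquad D(X\opt,I)=\rho.
\]
Expanding the divergences now yields
\begin{equation}\label{eq:three}
\ell(X)=\gamma\bigl(D(X,X\opt)+\rho-D(X,I)\bigr)\ge\gamma D(X,X\opt)\qquad\forall X\in\cX.
\end{equation}

We next compare the two orders of the arguments of $D$. For $y\ge1$,
\[
\kappa(y)=\int_0^{\log y}(\mathrm e^u-1)\,\mathrm du,\qquad
\kappa(1/y)=\int_0^{\log y}(1-\mathrm e^{-u})\,\mathrm du.
\]
The ratio of the integrands lies in $[1,y]$. Hence $\kappa(y)\le\max\{1,y\}\kappa(1/y)$ for all $y>0$. The eigenvalues of $X\opt X^{-1}$ are at most $M/m$, and those of $(X\opt)^{-1}$ are at most $1/m$. Therefore
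\begin{equation}\label{eq:swap}
D(X\opt,X)\le\frac MmD(X,X\opt),\qquad D(I,X\opt)\le\frac\rho m.
\end{equation}
Using $\delta_0\ge\inner BI$ and the equality in~\eqref{eq:three} at $X=I$, we obtain
\[
\delta-\delta_0\le\ell(I)=\gamma\bigl(D(I,X\opt)+\rho\bigr)\le\gamma\rho\,(1+1/m).
\]
Together with~\eqref{eq:three} and~\eqref{eq:swap}, this gives
\[
D(X\opt,X)\le\frac{M\,\ell(X)}{m\gamma}\le\frac{\Lambda\rho\,\ell(X)}{\delta-\delta_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Start at $I$. For $j=J,J-1,\dots,0$, apply Lemma~\ref{lem:track} with target $X\opt$ and $\sigma=\sigma_j$, and call this phase $j$. We claim that the metric $X$ at the start of phase $j$ satisfies
\[
D(X\opt,X)\le4\Lambda\rho\,\sigma_j/\mu.
\]
For $j=J$, this follows from $D(X\opt,I)\le\rho$, $\Lambda\ge2$, $\sigma_J>1/8$, and $\mu\le1$. For $j<J$, the preceding phase and~\eqref{eq:loss} give $\ell(X)\le2\sigma_{j+1}U=4\sigma_jU$. The claim then follows from Lemma~\ref{lem:error}.

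Phase $j$ therefore has at most $16\Lambda\rho/(\mu\sigma_j)$ moves, and the total number of moves is at most
\[
\sum_{j=0}^J\frac{16\Lambda\rho}{\mu\,2^j\eta}\le\frac{32\Lambda\rho}{\eta\mu}.
\]
This total is an integer, so it is at most $k$. The step magnitudes are nonincreasing, and hence Algorithm~\ref{alg:tree} visits the final metric $X'$. By~\eqref{eq:loss} with $\sigma=\eta$, we have $F(X')\ge\delta-2\eta U$.
\end{proof}

\section{Technical Proofs for Section~\ref{sec:limits}}
Hadamard's inequality $\det X\le\prod_iX_{ii}$ implies that, in every orthonormal basis,
\begin{equation}\label{eq:had}
\sum_{i=1}^d\kappa(X_{ii})\le D(X,I).
\end{equation}

\subsection{Proof of the Query Lower Bound}
We hide one route that has a larger optimistic advantage than all the others. It becomes shortest only when a query speeds up most of its randomly chosen edges.

\begin{proof}[Proof of Theorem~\ref{thm:query}]
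\emph{Parameters.} Put $\bar\mu\Let\max\{\eps,\mu\}$ and
\[
q\Let\Bigl\lfloor\frac K{2500}\Bigr\rfloor,\qquad
\Gamma\Let\frac1{50\eps},\qquad r\Let\lceil\rho\rceil,\qquad b\Let\Gamma\sqrt{\rho/r}.
\]
The hypothesis gives $K\ge10^4$ and $\sqrt{r/\rho}\le\sqrt2/(100\bar\mu)$. Thus $q\ge\frac45\cdot\frac{K}{2500}$, while $rb=\rho\Gamma\sqrt{r/\rho}\le\frac1{\sqrt2}\cdot\frac K{2500}$. Consequently,
\begin{equation}\label{eq:params}
\max\{1,b\}\le\Gamma,\qquad rb\le q\le\rho\Gamma^2=rb^2.
\end{equation}
These parameters stay fixed while an integer $n$ tends to infinity.

\emph{Networks.} Use an orthonormal basis $u_1,\dots,u_n,\ u'_1,\dots,u'_r,\ u''_1,\dots,u''_n$ of $\R^{2n+r}$. For $w>0$, let $P(w)$ denote a chain of $n$ edges with embeddings $\sqrt{w/n}\,u''_j$, $j=1,\dots,n$. Its travel time is $w\bar x$, where $\bar x$ is the mean of the last $n$ diagonal entries of $X$. By~\eqref{eq:had} and Jensen's inequality, $n\kappa(\bar x)\le\rho$. Hence $\bar x=1+o(1)$ uniformly on $\cX$.

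The network $\mathcal G_\emptyset$ has the following parts.
\begin{enumerate}[label=(\alph*),leftmargin=7mm]
\item The primary route is a copy of $P(2q+rb)$ from the first depot to the incident.
\item A chain of $r$ edges with embeddings $\sqrt b\,u'_i$ leads from the second depot to a node $(0,0)$.
\item There are nodes $(j,l)$ for $0\le j\le n$ and $0\le l\le q$. Each edge $(j-1,l)\to(j,l)$ has embedding $0$, and each edge $(j-1,l-1)\to(j,l)$ has embedding $u_j$. A copy of $P(q)$ joins $(n,q)$ to the incident.
\item There are spare edges $f_1,\dots,f_n$ with embeddings $u_1,\dots,u_n$, and a spare copy of $P(\eps q)$. All are attached as dead ends.
\end{enumerate}
The routes through~(c) correspond to the $q$-subsets of $\{1,\dots,n\}$.

For a $2q$-subset $S$, obtain $\mathcal G_S$ by rearranging the edges $f_j$, $j\in S$, and the spare $P(\eps q)$ into a chain from $(0,0)$ to the incident. This adds exactly one route, $z_S$. All these networks are acyclic, and they share their $\Theta(n)$ edge labels, embeddings, and primary route. Every route other than $z_S$ has nominal time $2q+rb$, and $z_S$ is nominally longer. Hence $\delta_0=0$. By~\eqref{eq:params}, $U<4q$ for large $n$.

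\emph{Gaps.} Define
\[
v(l)\Let\max\Bigl\{b\sum_{i=1}^r(1-x_i)+\sum_{j=1}^l(1-y_j):\ x,y>0,\ \sum_{i=1}^r\kappa(x_i)+\sum_{j=1}^l\kappa(y_j)\le\rho\Bigr\}.
\]
By~\eqref{eq:had}, the gap of $\mathcal G_\emptyset$ is at most $v(q)+o(1)$. Diagonal metrics with $\bar x=1$ show that the gap of $\mathcal G_S$ is at least $v(2q)-\eps q$.

The optimality conditions for $v(q)$ give $1-x_i=b/(\gamma+b)$ and $1-y_j=1/(\gamma+1)$ for some $\gamma>0$, with the constraint active. By~\eqref{eq:psi} and~\eqref{eq:params},
\[
\rho=r\psi(b/\gamma)+q\psi(1/\gamma)\le\frac{rb^2+q}{2\gamma^2}\le\frac{\rho\Gamma^2}{\gamma^2}.
\]
Thus $\gamma\le\Gamma$, and
\[
v(q)\ge\frac{rb^2}{\gamma+b}\ge\frac{\rho\Gamma}2=\frac{\bar\mu K}{100}\ge25\bar\mu q\ge\mu U.
\]
For $\beta\in[0,1)$ we have $\kappa(1-\beta)=\sum_{i\ge2}\beta^i/i$, so $2\kappa(1-\beta/\sqrt2)\le\kappa(1-\beta)$. We may therefore replace the $q$ reductions of size $1/(\gamma+1)$ by $2q$ reductions that are smaller by a factor $\sqrt2$. This shows that
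\[
v(2q)-v(q)\ge\frac{(\sqrt2-1)q}{\gamma+1}\ge\frac{(\sqrt2-1)q}{2\Gamma}\ge10\eps q.
\]
Set $\thr\Let v(q)+5\eps q$. All the instances then have margin $\mu$. For large $n$, the gap of $\mathcal G_\emptyset$ is below $\thr-\eps U$, and the gap of each $\mathcal G_S$ is above $\thr+\eps U$. An $\eps$-optimal pair must have $\tau=0$ on $\mathcal G_\emptyset$ and $\tau=1$ on $\mathcal G_S$.

\emph{Queries.} Fix a query $c(X)$, and put $\beta_j\Let1-u_j^\top Xu_j$ and $\mathcal H\Let\{j:\beta_j\ge\eps/2\}$. By~\eqref{eq:had} and $\kappa(1-\beta)\ge\beta^2/2$ on $[0,1)$, we have $|\mathcal H|\le8\rho/\eps^2$.

Suppose that $z_S$ is a shortest route in $\mathcal G_S$ under this query. Let $A\subset S$ consist of $q$ indices with the largest values of $\beta_j$. Comparing $z_S$ with the route through~(c) indexed by $A$ gives, for large $n$,
\[
\sum_{j\in S\setminus A}\beta_j\ge q-(q-\eps q)\bar x\ge\eps q/2.
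\]
Some index of $S\setminus A$ therefore lies in $\mathcal H$, and then so do all indices of $A$. Hence $|S\cap\mathcal H|\ge q+1$. For a uniformly random $S$, this event has probability at most $(2q|\mathcal H|/n)^{q+1}=O(n^{-q-1})$.

Suppose that the algorithm makes at most $Q$ queries on $\mathcal G_\emptyset$. Fix its random seed, which determines these queries. Its execution on $\mathcal G_S$ is identical unless $z_S$ is shortest under one of them. Averaging over $S$ and the seed, the probabilities of $\tau=1$ on $\mathcal G_S$ and on $\mathcal G_\emptyset$ differ by $O(Qn^{-q-1})$. They must differ by at least $1/3$. Thus $Q=\Omega(n^{q+1})$, and $q+1>K/2500$ finishes the proof.
\end{proof}

\subsection{Proof of Computational Hardness}
Both reductions use an exact encoding of norm maximization. Define
\[
s_\rho\Let\max\{x-y:\ x,y>0,\ \kappa(x)+\kappa(y)\le\rho\}>0.
\]
For fixed rational $\rho$, this two-variable convex program can be solved to inverse-polynomial accuracy in polynomial time.

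\begin{lemma}[Encoding a norm]\label{lem:norm}
For $i=1,\dots,p$, let $V_i\subseteq\{-1,0,1\}^N$ be a nonempty list of vectors supported on a nonempty coordinate set $T_i$. One can construct in polynomial time a planar acyclic instance with integer embeddings such that
\[
\delta_0=0,\qquad U\le4M\sum_{i=1}^p|T_i|,\qquad
\delta=2s_\rho\max_{v_i\in V_i}\Bigl\|\sum_{i=1}^pv_i\Bigr\|_2.
\]
\end{lemma}

\begin{proof}
Let $u_0,\dots,u_N$ be the standard basis of $\R^{N+1}$, and identify $\R^N$ with $u_0^\perp$. The primary route is a chain from the first depot to the incident. For each $i$ and each $j\in T_i$, it has two edges with embeddings $u_0+u_j$ and $u_0-u_j$. Its nominal time is $4\sum_i|T_i|$, which gives the bound on $U$.

The second depot is joined to the incident by $p$ stages in series. Stage $i$ consists of parallel chains, one for each $v\in V_i$. For each $j\in T_i$, the chain of $v$ has two edges with embeddings $u_0-au_j$ and $u_0-a'u_j$, where $a,a'\in\{-1,1\}$ satisfy $a+a'=2v[j]$.

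If the route $z$ selects $v_1,\dots,v_p$ and $y=\sum_iv_i$, then the diagonal terms cancel and
\[
G(z_1)-G(z)=2(u_0y^\top+yu_0^\top).
\]
This matrix has trace zero, so $\delta_0=0$. Its eigenvalues are $\pm2\|y\|_2$ and otherwise zero. Applying~\eqref{eq:had} in its eigenbasis, with equality for diagonal metrics, gives $\Delta(z)=2s_\rho\|y\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Item~1.} A Label Cover instance consists of a bipartite graph with edge set $E$, finite left and right label sets, and a map $\pi_{iw}$ from left labels to right labels for each edge $(i,w)$. A labeling satisfies $(i,w)$ if $\pi_{iw}$ sends the label of $i$ to the label of $w$. For every fixed $\nu>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most $\nu|E|$ can, even when all right vertices have the same degree $r$~\cite{ALMSS,Raz,Feige}.

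Introduce a coordinate $(w,b)$ for each right vertex $w$ and right label $b$. For each left vertex $i$ and left label $a$, put into $V_i$ the indicator vector of $\{(w,\pi_{iw}(a)):(i,w)\in E\}$. Any sum $y=\sum_iv_i$ is nonnegative and satisfies $\sum_by[w,b]=r$ for every $w$. Hence
\[
\|y\|_2^2\le r\sum_w\max_by[w,b].
\]
The last sum counts the edges satisfied by the selected left labels and the best right labels. Thus $\max\|y\|_2^2$ equals $r|E|$ in the first case and is at most $\nu r|E|$ in the second. By Lemma~\ref{lem:norm}, the corresponding gaps are separated by a factor $\nu^{-1/2}$. Since $\nu$ is arbitrary, Item~1 follows.

\emph{Item~2.} We use the nearly linear PCP theorem~\cite{Dinur}, followed by the linear-size reduction to bounded occurrences~\cite{PY}. Together they give constants $\beta\in(0,1)$ and $\omega$, and a polynomial-time map from 3SAT formulas with $n_0$ clauses to formulas with $n\le n_0(\log n_0)^{O(1)}$ clauses, with the following properties. Each clause has between one and three variables, and each variable occurs in at most $\omega$ clauses. Satisfiable inputs give satisfiable outputs. For unsatisfiable inputs, every assignment violates at least $\beta n$ output clauses.

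Introduce a coordinate for each unordered pair of distinct clauses and each variable they share. There are $N\le3\omega n/2$ such coordinates. For each satisfying assignment of the variables of clause $i$, put into $V_i$ the vector that records their values $\pm1$ on the coordinates involving $i$ and is zero elsewhere.

A selection of such local assignments has $\|\sum_iv_i\|_2^2=4(N-N')$, where $N'$ counts the coordinates at which the two clauses disagree. A satisfiable formula admits $N'=0$. Conversely, given any selection, assign each variable its value in one clause containing it. Every clause involved in no disagreement is then satisfied. Hence $N'\ge\beta n/2$ for unsatisfiable inputs.

Choose an integer $h\in[\sqrt n,n]$. Add one new coordinate, and add $h$ singleton lists, each consisting of the unit vector of that coordinate. Apply Lemma~\ref{lem:norm}, omitting clauses that involve no coordinate. The instance has length $n^{O(1)}$ and satisfies $U\le4M(2N+h)=O(n)$. Put $R\Let\sqrt{4N+h^2}=\Theta(h)$. Satisfiable inputs give $\delta=2s_\rho R$, whereas unsatisfiable inputs give
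\[
\delta\le2s_\rho\sqrt{R^2-2\beta n}\le2s_\rho R-2s_\rho\beta n/R.
\]
Compute a rational threshold within $s_\rho\beta n/(2R)$ of $2s_\rho R-s_\rho\beta n/R$. It separates the two cases, and in both of them $|\delta-\thr|=\Omega(n/h)$. Since $R^2\ge n$, we also have $\thr\ge s_\rho R/2=\Omega(h)$.

Consequently, there is a rational constant $\mu_0\in(0,1/2]$, independent of $n$ and $h$, such that the instance has margin $\mu_0h/n$ and satisfies $|\delta-\thr|>\eps U$ for $\eps=\mu_0/h$. The value of $\tau$ in any $\eps$-optimal pair then decides the original formula.

With $h=\lceil\sqrt n\,\rceil$, a running time of $L^{O(\eps^{-2+\zeta})}$ is $2^{O(n^{1-\zeta/2}\log n)}$. With $h=n$, the margin is $\mu_0$, and a running time of $L^{O(\eps^{-1+\zeta})}$ is $2^{O(n^{1-\zeta}\log n)}$. Both bounds are $2^{O(n_0^{1-\zeta/4})}$, contrary to Assumption~\ref{ass:SH}.
\end{proof}

\end{document}
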